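# Estimating the error distribution from leave-one-out residuals: sharp stability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats the empirical distribution function of the leave-one-out residuals of an arbitrary regression estimator. The observations are independent, and the responses have bounded conditional densities. For an even integer $p$, let $\beta_p$ be the $L_p$-size of the change in a prediction when one training observation is redrawn. The residuals estimate the average prediction error distribution of the leave-one-out fits at the rate $n^{-1/2}+\beta_p^{p/(p+1)}$ in Kolmogorov distance. If $\beta_p=o(n^{-(p+1)/(2p)})$, the estimation error is asymptotically an empirical process of independent variables. The rate and the threshold are both sharp. Applications are given to jackknife prediction intervals and to efficient estimation in regression with independent errors.

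*AMS 2020 subject classifications.* Primary 62G30, 62G08, 62G20.

*Key words and phrases.* Algorithmic stability, cross-validation, residual empirical process, Donsker theorem, conditional coverage, efficient estimator.

## 1. Introduction

Suppose we observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ and predict each response $Y_i$ by a quantity $\hat r_i$ computed without it. The residuals $R_i=Y_i-\hat r_i$ are commonly used as if they were a sample of independent errors. Their empirical distribution function $\hat F$ is used to estimate the error distribution, to test its shape, and to calibrate prediction intervals. We ask which property of the regression estimator justifies this at the order $n^{-1/2}$.

For particular estimators the behavior of residuals is well understood. See Mammen (1996) for linear models of growing dimension, and Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010) for kernel and local polynomial smoothers. These proofs use the form of the estimator, or place it in a class of functions with small entropy.

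Müller, Schick and Wefelmeyer (2004), MSW for short, take another route. In the model $Y=r(X)+\varepsilon$ they assume, besides accuracy, only that the estimator reacts weakly to single observations, and they obtain

$$\frac1n\sum_{i=1}^n h(R_i)=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)-E[h'(\varepsilon)]\varepsilon_i\big)+o_p(n^{-1/2})\tag{1.1}$$

for a fixed smooth $h$. They point out that indicators are not covered and that a version uniform in $h$ is desirable.

Their assumption is a form of *stability*. Let $\beta_p$ be the $L_p$-size of the change in $\hat r_i$ when another observation is redrawn. Central limit theorems under stability are also in Austern and Zhou (2020), Bayle et al. (2020) and Chen, Syrgkanis and Austern (2022). These results control the mean squared change of $h(R_i)$. For an indicator this is typically of order $\beta_1$, so one is led to require $\beta_1=o(1/n)$. Even the sample mean violates this.

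The known inequalities meet the same obstacle. For a single indicator, the method of Devroye and Wagner (1979) and Bousquet and Elisseeff (2002) gives the order $(n^{-1}+\beta_1)^{1/2}$. The bounds of Bousquet, Klochkov and Zhivotovskiy (2020) need a uniformly stable loss, and smoothing the indicator brings back the square root. Closest to our problem are Steinberger and Leeb (2023), whose bound on the Kolmogorov distance decays like a cube root of $n^{-1}+\beta_1$.

We determine the correct order. Let $\bar F$ be the average prediction error distribution function of the leave-one-out fits, and let $\|\cdot\|$ be the supremum norm. If the responses have conditional densities bounded by $M$, then for every even $p$,

$$E\|\hat F-\bar F\|\le C_p\big(n^{-1/2}+(M\beta_p)^{p/(p+1)}\big).\tag{1.2}$$

If the second term is $o(n^{-1/2})$, then $\hat F-\bar F$ is asymptotically an empirical process of independent variables. For mean square stability the threshold is thus $n^{-3/4}$. As $p$ grows it approaches $n^{-1/2}$, the order required in the above central limit theorems for a single Lipschitz function. We assume no regression model, no consistency, and no entropy or tail conditions.

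These results are stated in Section 2. In Section 3 we show that neither can be improved, and give examples. Section 4 treats prediction intervals. In Section 5 we return to the model of MSW. There $\beta_2=o(n^{-3/4})$ is exactly the condition they verify for their smoothest functions $h$. For a Lipschitz error density, it turns out to give (1.1) uniformly over all $h$ of total variation at most one. The proofs are in Section 6.

The gain comes from the following observation. A covariance between $\mathbf 1[R_i\le t]$ and $\mathbf 1[R_j\le t]$, after conditional centering, requires *both* residuals to lie near $t$. The usual Cauchy–Schwarz step retains only one of these two rare events. We keep both, and extend the argument to higher moments, where pairs are replaced by cycles of observations that influence each other.

## 2. Results

Write $Z_i=(X_i,Y_i)$ and $\mathbf Z=(Z_1,\dots,Z_n)$. The covariates take values in any measurable space. They may be nonrandom, so that we can also argue conditionally on them.

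**Assumption 1.** The pairs $Z_1,\dots,Z_n$ are independent, and $Y_i$ has a conditional density given $X_i$ that is bounded by $M$.

**Assumption 2.** The prediction $\hat r_i$ is a measurable function of $X_i$ and of $Z_j$, $j\ne i$.

Set $R_i=Y_i-\hat r_i$ and

$$\hat F(t)=\frac1n\sum_{i=1}^n\mathbf 1[R_i\le t],\qquad \bar F(t)=\frac1n\sum_{i=1}^nP(R_i\le t\mid Z_j,\ j\ne i).$$

Let $\hat r_i^{(j)}$ be $\hat r_i$ recomputed with an independent copy of $Z_j$ in place of $Z_j$, and define

$$\beta_p=\Big(\frac1{n^2}\sum_{i\ne j}E|\hat r_i-\hat r_i^{(j)}|^p\Big)^{1/p}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $p\ge2$ be an even integer. Then (1.2) holds with a constant $C_p$ that depends on $p$ only.*

In the next theorem everything except $M$ and $p$ may depend on $n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that for some even integer $p\ge2$,*

$$\beta_p=o(n^{-(p+1)/(2p)}).\tag{2.1}$$

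*Let $r_i^*$ be functions of $X_i$ alone such that*

$$\frac1n\sum_{i=1}^nE\min(1,|\hat r_i-r_i^*|)\to0,\tag{2.2}$$

*and let $\hat F^*$ be the empirical distribution function of the independent variables $R_i^*=Y_i-r_i^*$. Then*

$$E\big\|(\hat F-\bar F)-(\hat F^*-E\hat F^*)\big\|=o(n^{-1/2}).$$

Condition (2.2) can always be met. For $r_i^*=E(\hat r_i\mid X_i)$, the inequality of Efron and Stein (1981) gives

$$\frac1n\sum_{i=1}^nE(\hat r_i-r_i^*)^2\le n\beta_2^2/2\le n\beta_p^2/2\to0.\tag{2.3}$$

## 3. Discussion of the assumptions

We first show that the exponents are the right ones.

**Theorem 3.** *Let the responses be independent, standard normal and independent of the covariates. Let $p\ge1$, $n\ge2$ and $0<b\le1$. There is an estimator, symmetric in the observations, whose leave-one-out predictions satisfy $\beta_p\le b$, $|\hat r_i|\le b^{p/(p+1)}$ and*

$$P\big(\|\hat F-\bar F\|\ge c_0b^{p/(p+1)}\big)\ge1/3,$$

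*with an absolute constant $c_0>0$. If $b=\delta n^{-(p+1)/(2p)}$ for any fixed $0<\delta\le1$, then (2.2) holds with $r_i^*=0$, but the conclusion of Theorem 2 fails. So does the expansion (5.3) below.*

The term $n^{-1/2}$ in (1.2) is attained by $\hat r_i=0$. For even $p$, the worst case over estimators with $\beta_p\le b$ therefore has exact order $n^{-1/2}+b^{p/(p+1)}$. We do not claim the upper bound for other values of $p$.

We now look at three types of estimators, for identically distributed pairs.

*Linear smoothers.* Let $Y=r(X)+\varepsilon$, with $\varepsilon$ independent of $X$ and of variance $\sigma^2$. Let $\hat r_i=\sum_{j\ne i}A_{ij}Y_j$, with weights depending on the covariates. Conditionally on the covariates, $n\beta_2^2=2\sigma^2n^{-1}\sum_{i\ne j}A_{ij}^2$. So (2.1) with $p=2$ says that the average variance of the fit is $o(n^{-1/2})$.

*Subsample averages.* Take any estimator with values in $[-1,1]$ and average it over all ordered subsamples of size $m\le(n-1)/2$. Such averages are stable; see Soloff, Barber and Willett (2024). Indeed, given $X_i$, the prediction is a U-statistic. Its Hoeffding component of order $k$ has variance at most $v_k(m/(n-1))^k$, where $\sum v_k\le1$. Hence

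$$n\beta_2^2\le 2\max_{k\ge1}k\Big(\frac m{n-1}\Big)^k=\frac{2m}{n-1},$$

and Theorem 2 applies if $m=o(n^{1/2})$.

*Penalized regression in high dimension.* Let $X\in\mathbf R^d$ satisfy $E|u^\top X|^p\le K^p$ for all unit vectors $u$. Let $\rho$ be convex with Lipschitz constant one. Minimize $n^{-1}\sum_j\rho(Y_j-\vartheta^\top X_j)+\lambda|\vartheta|^2$, where the sum runs over the available pairs. By strong convexity, deleting $Z_j$ moves the minimizer by at most $|X_j|/(2\lambda n)$. Since $X_i$ is independent of the fits that omit it,

$$\beta_p\le K^2d^{1/2}/(\lambda n).$$

For fixed $K$ and $\lambda$, Theorem 2 applies whenever $d=o(n^{1-1/p})$. For $d$ proportional to $n$, Theorem 1 gives the rate $n^{-1/2+1/(2p+2)}$, where a cube root bound gives $n^{-1/6}$. The linear model need not be correct.

## 4. Estimating the distribution of the prediction error

Let $Z_0,Z_1,\dots,Z_n$ be independent and identically distributed, with $Z_0$ a future observation. Let $\hat r$ be the fit from $\mathbf Z$. Let $\hat r_{-i}$ be the result of applying one fixed rule to the sample without $Z_i$, and take $\hat r_i=\hat r_{-i}(X_i)$. Set

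$$F_0(t)=P(Y_0-\hat r(X_0)\le t\mid\mathbf Z),\qquad\gamma=\frac1n\sum_{i=1}^nE|\hat r(X_0)-\hat r_{-i}(X_0)|.$$

For $0<a<1$, let $\hat q_a$ be the $\lceil an\rceil$-th smallest of the $|R_i|$. The jackknife interval $\hat r(X_0)\pm\hat q_a$ has conditional coverage $\pi_a=F_0(\hat q_a)-F_0(-\hat q_a)$. For coverage under stability see Barber et al. (2021), Steinberger and Leeb (2023) and Liang and Barber (2025).

**Corollary 1.** *Under Assumption 1, for even $p$,*

$$E\sup_{0<a<1}|\pi_a-a|\le2E\|\hat F-F_0\|\le2C_p\big(n^{-1/2}+(M\beta_p)^{p/(p+1)}\big)+2M\gamma .$$

*If (2.1) holds and $\gamma=o(n^{-1/2})$, then $n^{1/2}\|\hat F-F_0\|$ has Kolmogorov's limit law, and $n^{1/2}(\pi_a-a)$ is asymptotically normal with mean zero and variance $a(1-a)$.*

These are the limit laws one would get from an independent calibration sample of size $n$.

## 5. Efficiency

Now let the pairs be independent copies of $(X,Y)$ with $Y=r(X)+\varepsilon$. The error is independent of $X$ and has mean zero, finite variance, distribution function $F$ and density $f$. Write $\mathbf X=(X_1,\dots,X_n)$. Let $\beta_p(\mathbf X)$ be the stability coefficient computed conditionally on $\mathbf X$, so that only responses are redrawn. Let $\hat F_c$ be the empirical distribution function of the centered residuals $R_i-n^{-1}\sum_jR_j$.

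**Theorem 4.** *Let $f$ be Hölder with exponent $0<\alpha\le1$, and let Assumption 2 hold. Suppose that, for some even $p$,*

$$\beta_p(\mathbf X)=o_p(n^{-(p+1)/(2p)}),\tag{5.1}$$

$$\frac1n\sum_{i=1}^n|\hat r_i-r(X_i)|^{1+\alpha}=o_p(n^{-1/2}).\tag{5.2}$$

*Then*

$$\sup_t\Big|\hat F_c(t)-\frac1n\sum_{i=1}^n\big(\mathbf 1[\varepsilon_i\le t]+f(t)\varepsilon_i\big)\Big|=o_p(n^{-1/2}).\tag{5.3}$$

*If $f$ also has finite Fisher information for location, then $\hat F_c(t)$ is efficient for $F(t)$.*

For $p=2$ and $\alpha=1$, conditions (5.1) and (5.2) are conditions (3.2) and (3.1) of MSW with $\alpha=1$. Their condition (2.6), that the residuals have average $o_p(n^{-1/2})$, makes centering unnecessary. Integration by parts turns (5.3) into (1.1), with $E[h'(\varepsilon)]$ read as $\int f\,dh$, uniformly over all $h$ of total variation at most one.

## 6. Proofs

Multiplying responses and predictions by $M$, we may assume $M=1$ in Theorems 1 and 2. Write $\beta=\beta_p$. The symbol $\lesssim$ hides constants that depend on $p$ only, unless stated otherwise.

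Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. For a function $W$ of $(\mathbf Z,\mathbf Z')$, let $\tau_jW$ be obtained by interchanging $Z_j$ and $Z_j'$, and put $\tau_B=\prod_{j\in B}\tau_j$. These operations preserve distributions. The operators $\nabla_j=(1-\tau_j)/2$ are commuting orthogonal projections in $L_2$. They give the orthogonal Walsh expansion (see O'Donnell, 2014)

$$W=\sum_AW_A,\qquad W_A=\prod_{j\in A}\nabla_j\prod_{j\notin A}(1-\nabla_j)W.$$

For bounded $h$ set

$$D_i(h)=h(R_i)-h(\tau_iR_i),\qquad S(h)=\sum_{i=1}^nD_i(h).$$

Then $E(S(h)\mid\mathbf Z)=n\int h\,d(\hat F-\bar F)$. Also $\tau_iD_i=-D_i$, so $(D_i)_A=0$ unless $i\in A$. For $i\neq j$ put

$$\mathcal R_i=\{R_i,\tau_iR_i\},\qquad a_{ij}=\max\big(|R_i-\tau_jR_i|,\ |\tau_iR_i-\tau_i\tau_jR_i|\big).$$

The variable $a_{ij}$ involves neither $Y_i$ nor $Y_i'$. We have $\sum_{i\ne j}Ea_{ij}^p\le2n^2\beta^p$ and $\sum_{i\ne j}Ea_{ij}^2\le2n^2\beta^2$.

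For a scale $\ell>0$ and $t\in\ell\mathbb Z$, define ramps and hats by

$$h_t(z)=\frac1\ell\int_t^{t+\ell}\mathbf 1[z\le u]\,du,\qquad\psi_t(z)=h_t(z)-h_{t-\ell}(z)=(1-|z-t|/\ell)_+ .$$

Sums and suprema over $t$ refer to this grid. Since $\sum_t\psi_t=1$ and $\sum_t|h_t(y)-h_t(z)|=|y-z|/\ell$,

$$\sum_t|\nabla_jD_i(h_t)|\le a_{ij}/\ell,\qquad\sum_t|\nabla_jD_i(\psi_t)|\le2\min(1,a_{ij}/\ell).\tag{6.1}$$

The first lemma gains a factor $L$ from the event that two residuals are close.

**Lemma 1.** *Let $i\ne j$, let $B$ contain neither $i$ nor $j$, and put $a=\max(a_{ij},\tau_Ba_{ji})$. For $0<\theta\le L$,*

$$E\big(\min(1,a/\theta)^p\,\mathbf 1[\operatorname{dist}(\mathcal R_i,\tau_B\mathcal R_j)\le L+2a]\big)\le32L\theta^{-p}(Ea_{ij}^p+Ea_{ji}^p).$$

**Proof.** By symmetry it suffices to treat the part where $a=a_{ij}$. There the event implies one of two events: $R_i$ is within $L+3a_{ij}$ of $\tau_i\tau_B\mathcal R_j$, or $\tau_iR_i$ is within $L+3a_{ij}$ of $\tau_B\mathcal R_j$. The first of these two-point sets does not involve $Y_i$, and the second does not involve $Y_i'$. Integrating out $Y_i$ and $Y_i'$, respectively, we get the bound

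$$8E\big(\min(1,a_{ij}/\theta)^p(L+3a_{ij})\big)\le32L\,E(a_{ij}/\theta)^p.\qquad\square$$

The second lemma says that stable residuals rarely crowd into a short interval.

**Lemma 2.** *For $L\ge1/n$ and $u\in L\mathbb Z$, let $J_u=\{i:\operatorname{dist}(u,\mathcal R_i)\le L\}$ and $N_u=|J_u|$. Then*

$$\sum_uE\big(N_u^p\mathbf 1[N_u>320nL]\big)\lesssim\big(1+(n\beta)^p\big)/L.$$

**Proof.** For $\lambda>0$, call $j\ne i$ a neighbor of $i$ if $|R_j-R_i|\le\lambda$. Let $n_i=n_i(\lambda)$ be the number of neighbors, and set $m(\lambda,x)=\sum_iP(n_i(\lambda)>x)$. We first show that for $x>0$, $0<\theta\le\lambda$ and $0<\delta<1$,

$$m(\lambda,x)\le\frac{4n(\lambda+\theta)}x\,m\big(\lambda+2\theta,(1-\delta)x-1\big)+\frac{Cn^2\lambda}{\delta x}\Big(\frac\beta\theta\Big)^p.\tag{6.2}$$

Consider only indices $i$ with $n_i>x$. Call a neighbor $j$ of $i$ good if $a_{ij}\le\theta$ and at most $\delta n_i$ neighbors $l\ne j$ of $i$ have $a_{lj}>\theta$. For good $j$,

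$$|R_j-\tau_jR_i|\le\lambda+\theta,\qquad\tau_jn_i(\lambda+2\theta)>(1-\delta)x-1 .$$

Neither $\tau_jR_i$ nor $\tau_jn_i(\lambda+2\theta)$ involves $Y_j$. Integrate out $Y_j$ and sum over $i$ and $j$. This shows that the first term in (6.2) bounds the expected number of $i$ with at least $n_i/2$ good neighbors.

Call a pair $(l,j)$ with $l\neq j$ unstable if $|R_l-R_j|\le2\lambda$ and $a_{lj}>\theta$. By Lemma 1, the number $U$ of unstable pairs satisfies $EU\lesssim n^2\lambda(\beta/\theta)^p$. Each remaining $i$ is of one of two kinds.

- It is the first entry of more than $x/4$ unstable pairs. There are at most $4U/x$ such $i$.
- The number $U_i$ of unstable pairs formed by its neighbors exceeds $\delta n_i^2/4$. Then $1\le4U_i/(\delta xn_i)$.

If $j$ has $k$ neighbors with residuals in $[R_j,R_j+\lambda]$, each of them has at least $k$ neighbors. The same holds to the left of $R_j$. So the sum of $1/n_i$ over the neighbors $i$ of $j$ is at most 2, and $\sum_iU_i/n_i\le2U$. There are thus at most $8U/(\delta x)$ indices of the second kind. This proves (6.2).

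Start from $(\lambda,x)=(L,40nL)$ and apply (6.2) $\lceil nL\rceil$ times, with $\delta=1/(4k^2)$ and $\theta=L/(4k^2)$ in step $k$. In all steps $\lambda+\theta\le2L$ and $x\ge16nL$, so the first coefficient is at most $1/2$. Since $m\le n$ and $\sum2^{-k}k^{2p+2}<\infty$,

$$m(L,40nL)\lesssim n(\beta/L)^p+n2^{-nL}.\tag{6.3}$$

Let $N_u^0$ and $N_u^1$ count the $R_i$ and the $\tau_iR_i$, respectively, in $[u-L,u+L]$. Each point lies in at most three of these intervals. Put $L_k=2^kL$ and note that $n_i(2L)\le n_i(L_k)$ for $k\ge1$. By (6.3),

$$\begin{aligned}\sum_uE\big((N_u^0)^p\mathbf 1[N_u^0>160nL]\big)&\lesssim\sum_iE\big(n_i(2L)^{p-1}\mathbf 1[n_i(2L)>80nL]\big)\\&\lesssim\sum_{k\ge1}(nL_k)^{p-1}m(L_k,40nL_k)\lesssim\frac{1+(n\beta)^p}L.\end{aligned}$$

Given $\mathbf Z$, the count $N_u^1$ is a sum of independent indicators. Its conditional mean $\mu_u$ satisfies $\mu_u\le2nL$ and $\sum_u\mu_u\le3n$. For $k>160nL$ we have $P(N_u^1=k\mid\mathbf Z)\le\mu_u^k/k!\le\mu_u2^{1-k}$. The corresponding sum for $N_u^1$ is therefore $\lesssim n2^{-nL}\le1/L$. Finally, $N_u\le2\max(N_u^0,N_u^1)$. $\square$

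The third lemma extends identity (6.6) of MSW, which corresponds to $p=2$. Cycles play a related part in moment identities of stochastic analysis; see Üstünel and Zakai (1995) and Privault (2012). For a directed graph $H$ without loops, let $H(i)$ be the set of $j$ with an arrow from $i$ to $j$. Write $\nabla_B=\prod_{j\in B}\nabla_j$.

**Lemma 3.** *Let $A$ be a tuple of $p$ distinct indices, and write $D_i=D_i(h)$. Then*

$$E\prod_{i\in A}D_i=\sum_Hc_H\,E\prod_{i\in A}\nabla_{H(i)}D_i.$$

*Here $H$ runs through the nonempty unions of directed cycles in $A$, and $c_H$ depends only on the graph that $H$ induces on the positions $1,\dots,p$.*

**Proof.** For a directed graph $\Gamma$ on $A$ without loops, put

$$D_i^\Gamma=\nabla_{\Gamma(i)}\prod_{j\in A\setminus(\Gamma(i)\cup\{i\})}(1-\nabla_j)\,D_i .$$

Then $\sum_{\Gamma\supset H}\prod_iD_i^\Gamma=\prod_i\nabla_{H(i)}D_i$ for every $H$, including the empty graph. If $\Gamma$ has no cycle, some vertex $j$ has no incoming arrow. Then $\tau_j$ changes the sign of $D_j^\Gamma$ and fixes the other factors, so $E\prod_iD_i^\Gamma=0$. Hence only graphs containing a cycle contribute to $E\prod_iD_i$. By inclusion and exclusion, the indicator that $\Gamma$ contains a cycle equals $\sum_Hc_H\mathbf 1[H\subset\Gamma]$. $\square$

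We can now bound the fluctuations at one scale.

**Proposition 1.** *Let $p$ be even, $0<c\le1$ and $\max(n^{-1},cn^{-1/2})\le\ell\le1$. Put $w=w_\ell=n\beta\ell^{-1/p}$. Then*

$$E\sup_t|S(\psi_t)|\le C_{p,c}\big(n^{1/2}\ell^{1/6}+w+(nw)^{1/3}\big).$$

In the proof we write $D_i=D_i(\psi_t)$, $S=S(\psi_t)$ and $Q=\sum_iD_i^2$. Note that $\sum_tQ\le2n$.

**Proof for $p\ge4$.** It suffices to show that

$$\sum_tES^p\lesssim\big((n\ell)^{p/2}+(n\beta)^p\big)/\ell.\tag{6.4}$$

Put $\Theta=|S|+Q^{1/2}$. Sums of products over distinct indices are polynomials in the power sums, and $|\sum D_i^k|\le Q^{k/2}$ for $k\ge2$. So the sum of $\prod_{i\in A}D_i$ over all $p$-tuples of distinct indices differs from $S^p$ by $\lesssim Q\Theta^{p-2}$. Likewise, the sum over $(p-v)$-tuples that avoid $v$ given indices is $\lesssim\Theta^{p-v}$ in absolute value.

Sum Lemma 3 over $A$. For a graph $H$ whose cycles cover $v\ge2$ positions, let $I$ denote the tuple of indices in these positions, and set

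$$K_I=\prod_{i\in I}\nabla_{H(i)}D_i,\qquad\Xi_H=\sum_I|K_I|.$$

We obtain $ES^p\lesssim EQ\Theta^{p-2}+\sum_HE\,\Xi_H\Theta^{p-v}$. Since $p$ is even, Young's inequality gives

$$ES^p\lesssim EQ^{p/2}+\sum_HE\,\Xi_H^{p/v}.\tag{6.5}$$

With $L=\ell$ in Lemma 2 we have $Q\le N_t$, and therefore

$$\sum_tEQ^{p/2}\lesssim n(n\ell)^{p/2-1}+\big(1+(n\beta)^p\big)/\ell .$$

This is of the order in (6.4).

Now fix $H$. Let $a_I$ be the maximum of $\tau_Ba_{ij}$ over $B\subset I$ and distinct $i,j\in I$. For $i\in I$ the set $H(i)$ is a nonempty subset of $I$, so (6.1) gives

$$\sum_t|K_I|\le2^v\min(1,a_I/\ell)^v.\tag{6.6}$$

Put $I$ in class $0$ if $a_I\le\ell$, and in class $k\ge1$ if $2^{k-1}\ell<a_I\le2^k\ell$. Let $\Xi_{Hk}$ be the part of $\Xi_H$ coming from class $k$. Fix $k$ and use the notation of Lemma 2 with $L=2p\,2^k\ell$. In class $k$, the right side of (6.6) is $\lesssim\min(1,a_I/L)^v$.

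Suppose $I$ is in class $k$ and $K_I\ne0$ at $t$. For each $i\in I$, some $\tau_BR_i$ with $B\subset I$ is then within $\ell$ of $t$. A further interchange of $j\in I\setminus\{i\}$ moves this value by at most $a_I$. Hence, for the point $u\in L\mathbb Z$ nearest to $t$, the event

$$\Omega_{Iu}=\{\operatorname{dist}(u,\tau_B\mathcal R_i)\le L\text{ for all }i\in I,\ B\subset I\}$$

occurs. This event implies $I\subset J_u$, and it is invariant under $\tau_B$ for $B\subset I$. Grouping the $t$ according to $u$, we get

$$\sum_t\Xi_{Hk}^{p/v}\lesssim\sum_u\Big(\sum_I\mathbf 1_{\Omega_{Iu}}\min(1,a_I/L)^v\Big)^{p/v}.$$

The inner sum has at most $N_u^v$ nonzero terms, so Lemma 2 handles the $u$ with $N_u>320nL$. By Hölder's inequality, the other $u$ contribute in expectation at most a constant times

$$(nL)^{p-v}\sum_u\sum_IE\big(\mathbf 1_{\Omega_{Iu}}\min(1,a_I/L)^p\big).$$

Bound the maximum defining $a_I$ by a sum, and remove $\tau_B$ by the invariance of $\Omega_{Iu}$. The last display is then

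$$\lesssim(nL)^{p-v}\sum_uE\Big(N_u^{v-2}\sum_{i\ne j\in J_u}\min(1,a_{ij}/L)^p\Big).$$

Lemma 2 again handles the part with $N_u>320nL$. For the rest, note that an index belongs to at most six sets $J_u$, and that $i,j\in J_u$ implies $\operatorname{dist}(\mathcal R_i,\mathcal R_j)\le2L$. By Lemma 1 the rest is

$$\lesssim(nL)^{p-2}n^2L^{1-p}\beta^p=(n\beta)^p/L .$$

Thus $\sum_tE\,\Xi_{Hk}^{p/v}\lesssim2^{-k}(1+(n\beta)^p)/\ell$. Sum over $k$ with Minkowski's inequality and insert the result in (6.5). This proves (6.4). $\square$

**Proof for $p=2$.** Here constants may depend on $c$. Second moments alone give the order $n^{1/2}$ at every scale, which cannot be summed over scales. We therefore smooth $S$ and then truncate it.

Put $\rho=1-\ell$ and $T=\sum_A\rho^{|A|}S_A$. Multiplying the Walsh components by $\rho^{|A|}$ is the same as averaging $\tau_B$ over a random set $B$ that contains each index independently with probability $\ell/2$. Set

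$$e_0=\sum_tES^2,\qquad e_1=\sum_t\sum_A(1-\rho^{|A|})ES_A^2 .$$

Since $k\ell\rho^{2k}\le1-\rho^k$,

$$\sum_tET^2\le e_0,\qquad\sum_tE(S-T)^2\le e_1,\qquad\sum_t\sum_iE(\nabla_iT)^2\le e_1/\ell.\tag{6.7}$$

To bound $e_0$ and $e_1$, write

$$ES_A^2=\sum_iE(D_i)_A^2+\sum_{i\ne j}E\big((\nabla_jD_i)_A(\nabla_iD_j)_A\big).$$

The first sum contributes at most $2n$ to $e_0$. By $1-\rho^{|A|}\le\ell|A|$ and (6.1), it contributes to $e_1$ at most

$$\ell\sum_t\sum_i\Big(ED_i^2+\sum_{j\ne i}E(\nabla_jD_i)^2\Big)\lesssim n\ell+w^2 .$$

After summation over $A$, the second sum produces averages of the terms $E(\nabla_jD_i\cdot\tau_B\nabla_iD_j)$. Removing $i$ and $j$ from $B$ can only change their sign. Now $\nabla_jD_i$ vanishes unless $\operatorname{dist}(t,\mathcal R_i)\le\ell+a_{ij}$. With $a$ as in Lemma 1, it follows from (6.1) that

$$\sum_t|\nabla_jD_i|\,|\tau_B\nabla_iD_j|\le4\min(1,a/\ell)^2\,\mathbf 1[\operatorname{dist}(\mathcal R_i,\tau_B\mathcal R_j)\le2\ell+2a].$$

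By Lemma 1, the second sum contributes $\lesssim w^2$ to both $e_0$ and $e_1$. Hence

$$e_0\lesssim n+w^2,\qquad e_1\lesssim e:=n\ell+w^2 .$$

If $w^2\ge n$, the bound on $e_0$ proves the proposition. Assume $w^2<n$ and put $x=n^{1/3}e^{1/6}$, so that $e^{1/2}\lesssim x\lesssim n^{1/2}$.

Let $g(y)=\operatorname{sgn}(y)(|y|-x)_+$. From $g(T)^2\le Tg(T)$ we get

$$Eg(T)^2\le E(S-T)^2+2E\,Sg(T).$$

We have $|\nabla_ig(T)|\le|\nabla_iT|\,(\mathbf 1[|T|>x]+\mathbf 1[|\tau_iT|>x])$, and $|D_i\nabla_iT|$ is invariant under $\tau_i$. Therefore

$$\begin{aligned}\sum_tE\,Sg(T)&=\sum_{t,i}E\,D_i\nabla_ig(T)\le2\sum_{t,i}E\big(|D_i\nabla_iT|\,\mathbf 1[|T|>x]\big)\\&\le2\Big(\frac{e_1}\ell\sum_tE\,Q\mathbf 1[|T|>x]\Big)^{1/2}.\end{aligned}$$

Next, $Q\le S+2V$ with $V=\sum_i\psi_t(\tau_iR_i)$. Given $\mathbf Z$, the terms of $V$ are independent and lie in $[0,1]$. So $\mu=E(V\mid\mathbf Z)$ satisfies $\mu\le n\ell$ and $\sum_tE(V-\mu)^2\le n$. By (6.7) and $\ell\ge cn^{-1/2}$,

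$$\sum_tE\,Q\mathbf 1[|T|>x]\le\sum_t\Big(\frac{E\,|T|(|S|+2|V-\mu|)}x+\frac{2n\ell\,ET^2}{x^2}\Big)\lesssim\frac nx+\frac{n^2\ell}{x^2}\lesssim\frac{n^2\ell}{x^2}.$$

Consequently $\sum_tEg(T)^2\lesssim e+ne^{1/2}/x\lesssim x^2$. Since $|S|\le x+|g(T)|+|S-T|$, we arrive at

$$E\sup_t|S|\lesssim x\le n^{1/2}\ell^{1/6}+(nw)^{1/3}.\qquad\square$$

**Proof of Theorems 1 and 2.** Put $G=n(\hat F-\bar F)$. Let $G_\ell$ be the step function whose value on $[t,t+\ell)$ is the average of $G$ over this cell. This value equals $E(S(h_t)\mid\mathbf Z)$. Let $m_\ell$ be the supremum of the absolute jumps of $G_\ell$. Then $Em_\ell\le E\sup_t|S(\psi_t)|$ and $\|G_\ell-G_{2\ell}\|\le m_\ell/2$.

Since $\hat F$ increases and $\bar F$ has Lipschitz constant one, $G(u)\le G(v)+n(v-u)$ for $u\le v$. Comparison with the two adjacent cells gives $\|G-G_\eta\|\le m_\eta+2n\eta$. Let $\eta\le\ell\le1$ be powers of two with $\eta\ge\max(n^{-1},cn^{-1/2})$. Summing Proposition 1 over the scales between them gives

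$$E\|G-G_\ell\|\le2n\eta+C_{p,c}\big(n^{1/2}\ell^{1/6}+w_\eta+(nw_\eta)^{1/3}\big).\tag{6.8}$$

It remains to treat $G_\ell$. Write now $D_i=D_i(h_t)$, $S=S(h_t)$ and $\Lambda=\sum_i(D_i)_{\{i\}}$. By the Cauchy–Schwarz inequality and (6.1),

$$\sum_tE(S-\Lambda)^2\le\sum_t\sum_{|A|\ge2}|A|\sum_iE(D_i)_A^2\le2\sum_t\sum_{i\ne j}E(\nabla_jD_i)^2\le\frac{4n^2\beta^2}{\ell^2}.\tag{6.9}$$

Let $\sigma_i$ be independent random signs, and let $x_i$ and $y_i$ be real numbers. Ordering the $x_i$ and using Doob's inequality, we get

$$E\sup_t\Big|\sum_{i\in I}\sigma_ih_t(x_i)\Big|\le2|I|^{1/2},\tag{6.10}$$

because ramps are averages of indicators. Apply (6.10) to the indices with $|x_i-y_i|>\ell$. For the other indices, bound the supremum by the root of the sum of squares over $t$. This gives

$$E\sup_t\Big|\sum_i\sigma_i\big(h_t(x_i)-h_t(y_i)\big)\Big|\le5\Big(\sum_i\min(1,|x_i-y_i|/\ell)^2\Big)^{1/2}.\tag{6.11}$$

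The $i$-th term of $\Lambda$ changes sign under $\tau_i$ and is fixed by the other interchanges. So we may multiply it by $\sigma_i$ without changing the law of the process $\Lambda$. Moreover, this term is the average of $\tau_{B\setminus\{i\}}D_i$ over all $B\subset\{1,\dots,n\}$. Jensen's inequality and (6.10) give $E\sup_t|\Lambda|\le4n^{1/2}$. With (6.9),

$$E\|G_1\|\le4n^{1/2}+2n\beta.\tag{6.12}$$

For Theorem 1 we may assume $\beta\le1$. Let $\eta$ be the smallest power of two that is at least $\max(n^{-1/2},\beta^{p/(p+1)})$. Then $w_\eta\le n\eta$ and $(nw_\eta)^{1/3}\le n\eta$. The theorem follows from (6.12) and from (6.8) with $c=\ell=1$.

For Theorem 2, let a star mark the quantities built from the $R_i^*$. Their stability coefficient is zero. The terms of $\Lambda-S^*$ have the same symmetries as those of $\Lambda$, and $\tau_{B\setminus\{i\}}$ fixes $R_i^*$. The preceding argument, with (6.11) in place of (6.10), gives

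$$E\|G_\ell-G_\ell^*\|\le\frac{2n\beta}\ell+10\Big(\sum_iE\min(1,|\hat r_i-r_i^*|/\ell)^2\Big)^{1/2}.$$

For fixed $\ell$ this is $o(n^{1/2})$. Fix $c$ and choose $cn^{-1/2}\le\eta<2cn^{-1/2}$. By (2.1), $w_\eta=o(n^{1/2})$. Applying (6.8) to $G$ and to $G^*$, we obtain

$$\limsup_n\,n^{-1/2}E\|G-G^*\|\le8c+2C_{p,c}\,\ell^{1/6}.$$

Let first $\ell\to0$ and then $c\to0$. $\square$

**Proof of Theorem 3.** Sums modulo an integer are a known source of counterexamples for leave-one-out methods; see Bian and Barber (2023). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $m=\lceil2b^{-p/(p+1)}\rceil$ and $t_k=\Phi^{-1}(k/m)$. Give $Y_j$ the label $k$ if $Y_j\in[t_k,t_{k+1})$. The labels are uniform on $\{0,\dots,m-1\}$, and each cell has length at least $1/m$.

Let the estimator be the constant $1/m$ if the labels in its training sample add up to a multiple of $m$, and zero otherwise. Then $P(\hat r_i\ne0)=1/m$, so $\beta_p^p\le2m^{-p-1}\le b^p$.

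Let $\kappa$ be the sum of all $n$ labels modulo $m$. Then $\hat r_i=1/m$ exactly when $Y_i$ has label $\kappa$. Hence no residual lies in the interval $[t_{\kappa+1}-1/m,\,t_{\kappa+1})$.

With probability at least $1/3$ we have $1/4\le(\kappa+1)/m\le3/4$, and then $|t_{\kappa+1}|\le1$. On this event $\bar F(t)=n^{-1}\sum\Phi(t+\hat r_i)$ increases by at least $\varphi(2)/m$ across the gap, while $\hat F$ is constant there. Thus $\|\hat F-\bar F\|\ge\varphi(2)/(2m)$.

If $b=\delta n^{-(p+1)/(2p)}$, then $m$ has exact order $n^{1/2}$. The ordinary empirical process is asymptotically equicontinuous. The conclusion of Theorem 2 would therefore make all increments of $\hat F-\bar F$ over intervals of length at most $1/m$ uniformly $o_p(n^{-1/2})$. The gap contradicts this. Centering moves the gap by only $o_p(1)$, so the same argument for $\hat F_c-\Phi$ contradicts (5.3). $\square$

**Proof of Corollary 1.** Here $\bar F(t)=n^{-1}\sum_iP(Y_0-\hat r_{-i}(X_0)\le t\mid\mathbf Z)$, so $E\|\bar F-F_0\|\le M\gamma$. Let $\hat K$ be the empirical distribution function of the $|R_i|$, and put $K_0(q)=F_0(q)-F_0(-q)$ for $q\ge0$. Since $K_0$ is continuous and $\hat K(\hat q_a-)\le a\le\hat K(\hat q_a)$,

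$$|\pi_a-a|\le\|\hat K-K_0\|\le2\|\hat F-F_0\|.$$

Theorem 1 gives the first assertion.

For the second, apply Theorem 2 with $r_i^*=E(\hat r_i\mid X_i)$. The $R_i^*$ are independent with a common continuous distribution. This gives Kolmogorov's limit law. It also gives, uniformly in $q$,

$$n^{1/2}(\hat K-K_0)(q)=\nu_n(K^*(q))+o_p(1),$$

where $K^*$ is the distribution function of $|R_1^*|$ and $\nu_n$ is a uniform empirical process. In particular, the jumps of $\hat K$ are $o_p(n^{-1/2})$, so $\hat K(\hat q_a)=a+o_p(n^{-1/2})$. By (2.3) and $\gamma\to0$ we have $\|K_0-K^*\|=o_p(1)$, and hence $K^*(\hat q_a)=a+o_p(1)$. It follows that $n^{1/2}(\pi_a-a)=-\nu_n(a)+o_p(1)$. $\square$

**Proof of Theorem 4.** A Hölder density is bounded. Put $\Delta_i=\hat r_i-r(X_i)$. By (5.2) and dominated convergence, the conditional version of (2.2) holds in probability with $r_i^*=r(X_i)$. Apply Theorem 2 conditionally on $\mathbf X$, passing to subsequences along which its hypotheses hold almost surely. With $F_n$ the empirical distribution function of the errors, we get

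$$\sup_t\Big|\hat F(t)-\frac1n\sum_{i=1}^nF(t+\Delta_i)-F_n(t)+F(t)\Big|=o_p(n^{-1/2}).$$

Let $\bar\varepsilon$ and $\bar\Delta$ be the averages of the $\varepsilon_i$ and the $\Delta_i$. Then $\hat F_c(t)=\hat F(t+\bar\varepsilon-\bar\Delta)$. This shift is $o_p(1)$, so it changes $F_n-F$ by $o_p(n^{-1/2})$, uniformly in $t$. The Hölder condition gives

$$\sup_t\Big|\frac1n\sum_{i=1}^nF(t+\bar\varepsilon+\Delta_i-\bar\Delta)-F(t)-f(t)\bar\varepsilon\Big|\le C\Big(|\bar\varepsilon|^{1+\alpha}+\frac1n\sum_{i=1}^n|\Delta_i|^{1+\alpha}\Big)=o_p(n^{-1/2}).$$

This proves (5.3). Under finite Fisher information, MSW, equation (5.4), show that an estimator of $Eh(\varepsilon)$ is efficient if its influence function is $h(z)-Eh(\varepsilon)+z\int hf'$. For $h(z)=\mathbf 1[z\le t]$ this equals $\mathbf 1[z\le t]-F(t)+f(t)z$, the influence function in (5.3). $\square$
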